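\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{Proof}{\par\smallskip\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CF}{\mathscr{C}_{\text{F-R}}}
\newcommand{\CP}{\mathscr{C}_{PIR}}
\allowdisplaybreaks

\title{Symmetric PIR Has the PIR Capacity on Regular Zoned Storage with Small Overlaps,\\ and on a Class of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric private information retrieval (SPIR) from $N$ non-colluding servers that each store part of a database and all share the same common randomness. Suppose that every message has one copy in each of $r$ zones of servers, that every server stores $M\geq 2$ messages, and that any two messages share fewer than $r/4$ servers. We prove that the SPIR and PIR capacities both equal $r/N$, however large $M$ is. In particular, this holds when $r\geq 5$ and any two messages share at most one server. The scheme aligns interference with non-commuting permutations, which exist because small cancellation groups are residually finite. We obtain the same capacity without zones when $2\leq M<r$ and any two messages share at most one server. Finally, consider a connected graph spanned by disjoint paths and $\nu$ cycles. If these cycles are numerous and well separated, in a sense that we quantify, both capacities equal $2/(N+\nu)$. Database privacy therefore costs no download on these systems, which refutes a strict inequality between the two capacities stated in earlier work.
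\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user obtains one message from several servers while hiding its index from each of them. The capacity is the best possible ratio of message length to download \cite{SJ17}. Symmetric PIR (SPIR) \cite{gertner} also prevents the user from learning about the other messages, and needs common randomness at the servers. When all servers store the whole database, this requirement strictly lowers the capacity \cite{SJspir}, although the loss can be recovered by giving the user part of the randomness in advance \cite{WU}.

When each message is stored on only $r$ of the $N$ servers, the storage is a graph or hypergraph \cite{RTY}, and few capacities are known. Banawan and Ulukus \cite{BU19} posed the PIR problem for systems in which every server stores $M$ messages, and solved two families with $M=2$, including cycles. Paths \cite{kong} and the star with four leaves \cite{YJ} are also solved. For equally loaded servers, counting bounds the rate by $r/N$, while the general scheme of Jia and Jafar \cite{JJ} has rate $(r-1)/N$. For $r=2$, the counting bound \cite{SGT} can be far from tight: on large balanced complete bipartite graphs, the capacity lies between about $1.33/N$ and $1.55/N$ \cite{ge,SK}.

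Meel and Ulukus introduced SPIR on graphs. With message-specific randomness, they showed that regular graphs have capacity $1/N$ \cite{MU1}. In \cite{MU2,MU3}, they asked how much is gained when all servers share the randomness. They converted a class of PIR schemes into SPIR schemes at an extra download, and found the capacity of the three-vertex path. They also proved that the SPIR capacity is strictly below the PIR capacity on paths and cycles, and stated this strict inequality for every graph.

We determine both capacities for three classes of systems, and find that they are equal. Our main result shows that for $r\geq5$ the counting bound is the capacity, at every load $M$, if the copies are placed in zones and overlap little. The second class has no zones but a light load. The third consists of graphs, in the exact model of \cite{MU2}, and includes regular graphs of every degree at least three. We also give a six-vertex counterexample to the strict inequality.

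\section{System Model}
There are $K\geq2$ independent messages $W_e$, $e\in E$, each uniform on $\F_q^L$. Message $W_e$ is stored on the servers in $V_e\subseteq[N]$. We write $E_v$ for the set of indices stored at server $v$, and $W_{\overline e}$ for all messages except $W_e$. A simple graph is the case in which the $V_e$ are distinct pairs.

All servers hold a random variable $\cR$, and the user holds private randomness $\cq$. The messages, $\cR$ and $\cq$ are mutually independent. To retrieve $W_\theta$, the user sends server $v$ a query $Q_v^{[\theta]}$ computed from $\cq$. The answer $A_v^{[\theta]}$ is a function of $Q_v^{[\theta]}$, $W_{E_v}$ and $\cR$. As in \cite{MU2}, all parties follow the protocol. User privacy, reliability and database privacy require, for all $v,\theta,\theta'$,
\begin{align}
(Q_v^{[\theta]},A_v^{[\theta]},W_{E_v},\cR)&\sim(Q_v^{[\theta']},A_v^{[\theta']},W_{E_v},\cR),\label{eq:up}\\
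H(W_\theta|A_{1:N}^{[\theta]},\cq)&=0,\label{eq:rel}\\
I(W_{\overline\theta};A_{1:N}^{[\theta]}|\cq)&=0.\label{eq:dp}
\end{align}
Entropies are in $q$-ary units. The rate is $L/\sum_vH(A_v^{[\theta]})$, and the randomness ratio is $\rho_{total}=H(\cR)/L$. The SPIR capacity with fully replicated randomness, $\CF$, is the supremum of the rate over all $L$ and all schemes, linear or not. Dropping \eqref{eq:dp} defines $\CP$, so $\CF\leq\CP$. Our results hold for every $q$.

\section{Main Results}
\begin{definition}
A system is \emph{$(r,M)$-regular} if $|V_e|=r$ for all $e$ and $|E_v|=M$ for all $v$, so that $rK=MN$. It is \emph{zoned} if the servers can be partitioned into $r$ zones, each holding exactly one copy of every message. Its \emph{overlap} is $\max_{e\neq f}|V_e\cap V_f|$.
\end{definition}

\begin{theorem}\label{thm:zoned}
Every zoned $(r,M)$-regular system with $M\geq2$ and overlap less than $r/4$ satisfies
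\begin{align}\label{eq:main}
\CF=\CP=\frac rN=\frac MK.
\end{align}
\end{theorem}

These systems can be dense. Take a prime $p\geq r$, and index the messages by the polynomials $f$ over $\F_p$ of degree at most $d$, where $1\leq d<r/4$. Store $W_f$ on the servers $(t,f(t))$, $t\in[r]$. The overlap is $d$, and there are $K=p^{d+1}$ messages on $N=rp$ servers. Both capacities are exactly $1/p$.

Our schemes approach \eqref{eq:main} as $L$ grows, and the proof gives no explicit bound on $L$. For a light load, zones are unnecessary and the capacity is attained by a single scheme.

\begin{theorem}\label{thm:light}
Every $(r,M)$-regular system with $2\leq M<r$ and overlap $1$ satisfies \eqref{eq:main}.
\end{theorem}

The PIR statement was proved in \cite{BU19} for the system with one server for each pair of messages. Theorems~\ref{thm:zoned} and~\ref{thm:light} leave open the loads $M\geq r$ when $r\in\{3,4\}$ or when there are no zones.

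For $r=2$, cycles of the graph force extra download. We find its exact amount in the following class.

\begin{definition}\label{def:sep}
Let $G$ be a connected simple graph with maximum degree $\Delta$, and let $\ell\geq3$ be an integer. Suppose that its vertices are partitioned into $\nu$ \emph{designated cycles} of length at most $\ell$, and any number of paths with at least two vertices each. A vertex has weight $1/n$ if it is on a designated cycle of length $n$, and weight $0$ otherwise. We call $G$ \emph{$(\nu,\ell)$-separated} if every other cycle has total weight at least $6\ln(8\ell^2\Delta)$.
\end{definition}

\begin{theorem}\label{thm:graph}
Every $(\nu,\ell)$-separated graph $G$ satisfies
\begin{align}
\CP(G)=\frac{2}{N+\nu}.
\end{align}
If in addition $\nu\geq4\ell$, then $\CF(G)=\CP(G)$.
\end{theorem}

The first statement contains the PIR capacities of paths \cite{kong} and cycles \cite{BU19}. The second needs some lower bound on $\nu$, since it fails for those two families \cite{MU2}.

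\begin{corollary}
For all $\Delta,\ell\geq3$, there are infinitely many connected $\Delta$-regular graphs with $\CF=\CP=\frac{2\ell}{(\ell+1)N}$.
\end{corollary}

To see this, take a connected $\ell(\Delta-2)$-regular graph of girth at least $6\ell\ln(8\ell^2\Delta)$ \cite{ES}. Replace each vertex by an $\ell$-cycle, and attach $\Delta-2$ of the old edges to each new vertex. Every other cycle uses at least as many old edges as the girth, and $\nu=N/\ell\geq4\ell$. On these graphs, the capacity $1/N$ of \cite{MU1} improves by exactly the factor $2\ell/(\ell+1)$.

Section~\ref{sec:ach} gives the schemes for all three theorems, and Section~\ref{sec:conv} gives the matching upper bounds.

\section{Achievable Schemes}\label{sec:ach}
\subsection{Motivating Examples}
\begin{example}[Zoned system]\label{ex:zoned}
Draw $r$ nodes around a circle, and draw each server of zone $t$ as an arc from node $t-1$ to node $t$. The servers of a message then form a directed $r$-cycle. Each server returns one sum, containing one symbol of each of its messages. An undesired message contributes the same symbol on all its arcs, so it cancels when we subtract the outflow from the inflow at a node. The desired message contributes different symbols, and the user learns their differences. This gives $r-1$ symbols from $N$ downloads.

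One symbol is lost on the cycle of the desired message. We will replace the picture by a covering graph in which the undesired cycles still have length $r$, while the desired cycles are as long as we wish.
\end{example}

\begin{example}[Two triangles]\label{ex:tri}
Servers $1,2,3$ form a triangle with messages $a=\{1,2\}$, $b=\{2,3\}$ and $c=\{1,3\}$. A primed copy is joined to it by the message $d=\{3,3'\}$. Let $L=6$. In round $j$, a server returns the sum of the $j$th symbols of the messages shown in Table~\ref{tab}, with opposite signs at the two ends of each edge. Each row sums to a desired symbol, up to sign.

For every $\theta$, the requests to server $1$ are among $a,c,ac,ac$, those to server $2$ are among $a,b,ab,ab$, and those to server $3$ are among $bd,cd,bc,bcd$. The same holds for the primed servers. The user fills in any missing requests as dummies and orders the rounds at random. Every row involves at least two servers, so the answers can carry masks that sum to zero. Lemma~\ref{lem:pattern} below gives an SPIR scheme of rate $6/24$, and Lemma~\ref{lem:cycle} shows that each triangle must send $2L$ symbols. Hence $\CF=\CP=\frac14$ on this graph.
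\end{example}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
server&$1$&$2$&$3$&$3'$&$2'$&$1'$\\ \hline
$\theta=a$&$a$&&&&$a'$&$a'$\\
&&$a$&&$b'c'$&$a'b'$&$a'c'$\\
&$ac$&&$cd$&$c'd$&&$c'$\\
&&$ab$&$bd$&$b'd$&$b'$&\\
&$ac$&$b$&$bc$&&&\\
&$c$&$ab$&$bcd$&$b'c'd$&$a'b'$&$a'c'$\\ \hline
$\theta=b$&&$b$&&&$a'$&$a'$\\
&$a$&$ab$&&$b'c'$&$a'b'$&$a'c'$\\
&$ac$&$ab$&$cd$&$c'd$&&$c'$\\
&&&$bd$&$b'd$&$b'$&\\
&$c$&&$bc$&&&\\
&$ac$&$a$&$bcd$&$b'c'd$&$a'b'$&$a'c'$\\ \hline
$\theta=d$&$c$&&$cd$&&&\\
&&$b$&$bd$&&&\\
&$ac$&$ab$&$bcd$&&&\\
&&&&$c'd$&&$c'$\\
&&&&$b'd$&$b'$&\\
&&&&$b'c'd$&$a'b'$&$a'c'$\\ \hline
\end{tabular}
\caption{Requests in Example~\ref{ex:tri}. The other cases follow by symmetry.}
\label{tab}
\end{table}

\subsection{SPIR from Linear PIR Schemes}
Consider a linear PIR scheme in which each server returns a fixed number of symbols, $D$ in total. Given $\theta$ and $\cq$, the answers form a vector $\sum_eG_eW_e\in\F_q^D$. A subspace of $\F_q^D$ \emph{covers} server $v$ if its projection to the coordinates of $v$ is surjective. The next lemma uses masks that cancel in decoding, as in \cite{gertner,SJspir}, and lets the user assign them, as in \cite{MU2}.

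\begin{lemma}\label{lem:mask}
Suppose that for every $\theta$ and every value of $\cq$, there is a subspace $Z\subseteq\F_q^D$ such that
\begin{enumerate}
\item $Z$ contains the image of $G_e$ for all $e\neq\theta$,
\item $G_\theta w\notin Z$ for all $w\neq0$,
\item $Z$ covers every server.
\end{enumerate}
Then the SPIR rate $L/D$ is achievable, with $\rho_{total}=D/L-1$.
\end{lemma}
\begin{Proof}
By 2), $\dim Z\leq D-L$. Let $B$ be a $D\times(D-L)$ matrix with column space $Z$, and let $B_v$ consist of its rows at server $v$. Let $\cR$ be uniform on $\F_q^{D-L}$. The user draws a uniform invertible matrix $S$ and appends $B_vS$ to the query for server $v$. The server adds $B_vS\cR$ to its answer.

\emph{User privacy:} By 3), $B_v$ has full row rank. So $B_vS$ is uniform over the matrices of full row rank, whatever $\theta$ and the PIR queries are. The law of the whole query to $v$ thus does not depend on $\theta$. Since the query is independent of the messages and $\cR$, this gives \eqref{eq:up}.

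\emph{Reliability and database privacy:} By 1), given the messages and the user's randomness, the answer vector is uniform on $G_\theta W_\theta+Z$. This coset determines $W_\theta$ by 2), and does not depend on $W_{\overline\theta}$.
\end{Proof}

\begin{lemma}\label{lem:align}
Suppose that every server stores at least two messages. Fix $n$ and $L$, and give each server $n$ coordinates of $\F_q^{Nn}$. Suppose that for each $\theta$ there are subspaces $Y_e$, $e\in E$, such that $Y_e$ is supported on the servers in $V_e$ and covers each of them, and
\begin{align}\label{eq:align}
\dim Y_e\leq L=\dim Y_\theta,\qquad Y_\theta\cap\sum_{e\neq\theta}Y_e=\{0\}.
\end{align}
Then $\CF\geq L/(Nn)$.
\end{lemma}
\begin{Proof}
The user draws independent uniform linear surjections $G_e:\F_q^L\to Y_e$, and sends server $v$ its $n\times L$ block of $G_e$ for each $e\in E_v$. Each block has rank $n$, and its law is invariant under right multiplication by invertible matrices. So the blocks sent to $v$ are independent and uniform over the matrices of rank $n$, for every $\theta$. Put $Z=\sum_{e\neq\theta}Y_e$. By \eqref{eq:align}, the scheme is reliable and satisfies conditions 1) and 2) of Lemma~\ref{lem:mask}. Condition 3) holds because every server stores an undesired message.
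\end{Proof}

\subsection{Achievability for Theorem~\ref{thm:zoned}}
We first state the facts that we need from group theory. Consider a finite presentation of a group $\Gamma$ with cyclically reduced relators. Let $\mathcal U$ be the set of cyclic shifts of the relators and of their inverses. The presentation is $C'(1/4)$ if any common prefix of two distinct words in $\mathcal U$ is shorter than a quarter of each word. It is $T(4)$ if, for any $u_1,u_2,u_3\in\mathcal U$ of which no two are mutually inverse, one of the products $u_1u_2$, $u_2u_3$, $u_3u_1$ has no cancellation. If both conditions hold, then:
\begin{itemize}
\item[(F1)] Every nonempty reduced word that equals $1$ in $\Gamma$ has a subword that is more than half of a word in $\mathcal U$ \cite[Ch.~V, Thm.~4.4]{LS}.
\item[(F2)] $\Gamma$ is residually finite. That is, any finitely many nontrivial elements remain nontrivial in some finite quotient.
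\end{itemize}
Fact (F2) combines several known results. By (F1), $\Gamma$ has a Dehn presentation, so it is word-hyperbolic \cite[Ch.~III.$\Gamma$]{BH}. By Wise \cite{wise}, a finitely presented $C'(1/4)$--$T(4)$ group acts properly and cocompactly on a CAT(0) cube complex. By Agol \cite{agol}, a hyperbolic group with such an action is virtually special, and is therefore linear and residually finite \cite{HW}.

Write $e_t$ for the server that stores $W_e$ in zone $t$.

\begin{lemma}\label{lem:perm}
Under the assumptions of Theorem~\ref{thm:zoned}, every integer $m\geq1$ has a multiple $n$ with the following property. For each $\theta$, there are permutations $\pi_v$ of $[n]$, $v\in[N]$, such that
\begin{align}
\pi_{e_r}\circ\cdots\circ\pi_{e_1}
\end{align}
is the identity for every $e\neq\theta$, and has only cycles of length at least $m$ for $e=\theta$.
\end{lemma}
\begin{Proof}
Take a generator $g_v$ for each server. Put $u_e=g_{e_r}\cdots g_{e_1}$ and
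\begin{align}
\Gamma_\theta=\langle\, g_1,\ldots,g_N \mid u_e=1\text{ for all }e\neq\theta\,\rangle.
\end{align}
Every word in $\mathcal U$ has $r$ distinct letters, whose exponents are all $+1$ or all $-1$. Distinct words that come from the same message have no nonempty common prefix. A common prefix of words from messages $e\neq f$ has length at most $|V_e\cap V_f|<r/4$. Thus $C'(1/4)$ holds. Among any three words, two have the same sign, and their product in either order has no cancellation. Thus $T(4)$ holds.

Suppose that $u_\theta^j=1$ for some $j\geq1$. This word is reduced and uses only servers in $V_\theta$. By (F1), some $e\neq\theta$ has $|V_e\cap V_\theta|>r/2$, a contradiction. So $u_\theta$ has infinite order. By (F2), there is a finite quotient $H_\theta$ of $\Gamma_\theta$ in which $u_\theta$ has order at least $m$.

Let $n$ be a common multiple of $m$ and of all the $|H_\theta|$. Identify $[n]$ with $n/|H_\theta|$ copies of $H_\theta$, and let $\pi_v$ be left multiplication by $g_v$. Every cycle of left multiplication by an element has length equal to its order, which proves the lemma.
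\end{Proof}

Commuting permutations would not suffice. In the polynomial example, the $p$ messages $f+c$, $c\in\F_p$, use every server exactly once. In an abelian group, the product of their words is therefore the same for every $f$, and the relations force $u_\theta=1$.

We now describe the scheme. It uses the permutation covers of \cite{GT}. The idea of expressing group relations as linear dependencies comes from Dowling geometries \cite{dowling}, whose approximate representations are studied in \cite{KY}. Fix $m$, take $n$ from Lemma~\ref{lem:perm}, and put $L=rn-n/m$.

\paragraph{Covering graph}
Given $\theta$, form a directed graph with node set $\mathbb Z_r\times[n]$. For each server $v$ in zone $t$ and each $x\in[n]$, draw an arc from $(t-1,x)$ to $(t,\pi_v(x))$. These $n$ arcs index the coordinates of server $v$. The arcs of the servers in $V_e$ enter and leave each node exactly once. They thus form node-disjoint directed cycles, which we call $e$-cycles.

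\paragraph{Undesired messages}
For $e\neq\theta$, Lemma~\ref{lem:perm} shows that there are $n$ $e$-cycles, each with one arc of every server in $V_e$. Let $Y_e$ be the span of their indicator vectors. It has dimension $n\leq L$ and covers every server in $V_e$.

\paragraph{Desired message}
There are at most $n/m$ $\theta$-cycles. Mark exactly $n/m$ arcs of server $\theta_1$, including at least one on each $\theta$-cycle. For a marked arc $a$, let $a'$ and $a''$ be the next two arcs on its $\theta$-cycle. They belong to servers $\theta_2$ and $\theta_3$. Let $Y_\theta$ consist of the vectors $y$ supported on $V_\theta$ with
\begin{align}\label{eq:marked}
y(a)=y(a')-y(a'')\quad\text{for every marked arc }a.
\end{align}
The values on the unmarked arcs of $V_\theta$ are free. So $\dim Y_\theta=L$, and $Y_\theta$ covers $\theta_2,\ldots,\theta_r$. It also covers $\theta_1$, because the arcs $a'$ are distinct and we can solve \eqref{eq:marked} for $y(a')$.

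\paragraph{Decoding}
Every $y\in\sum_{e\neq\theta}Y_e$ has equal inflow and outflow at each node. If $y$ also lies in $Y_\theta$, it is therefore constant on each $\theta$-cycle. By \eqref{eq:marked}, each of these constants is zero. This proves \eqref{eq:align}, and Lemma~\ref{lem:align} gives
\begin{align}
\CF\geq\frac{L}{Nn}=\frac{r-1/m}{N}.
\end{align}
Letting $m\to\infty$ yields $\CF\geq r/N$.

\subsection{Achievability for Theorem~\ref{thm:light}}
We claim that any $s\geq1$ messages occupy at least $s+r-1$ servers. Suppose that they occupy $N'$ servers, and that server $v$ stores $\delta_v$ of them. Then $\sum_v\delta_v=sr$, and overlap $1$ gives $\sum_v\delta_v^2\leq sr+s(s-1)$. By the Cauchy--Schwarz inequality, as in Corr\'adi's lemma,
\begin{align}
N'\geq\frac{sr^2}{s+r-1}.
\end{align}
For $s\leq(r-1)^2$, this is at least $s+r-1$, since
\begin{align}
r\sqrt s-(s+r-1)=(\sqrt s-1)(r-1-\sqrt s)\geq0.
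\end{align}
For $s>(r-1)^2$, the bound $\delta_v\leq r-1$ gives $N'\geq sr/(r-1)>s+r-1$. This proves the claim.

We next use a standard argument for generator matrices with prescribed support (see, e.g., \cite{DSY}). Let $C$ be a $K\times N$ matrix whose row $c_e$ has independent indeterminates on $V_e$ and zeros elsewhere. After any $r-1$ columns are deleted, the claim and Hall's theorem give a matching of all rows into the remaining columns. Hence some $K\times K$ minor on those columns is a nonzero polynomial.

Over a large enough extension of $\F_q$, we can give the indeterminates nonzero values that keep all these minors nonzero. We work over this field by grouping symbols. Every nontrivial combination of the rows then has at least $r$ nonzero entries.

Take $n=1$ and $L=r$. Let $Y_e$ be the span of $c_e$ for $e\neq\theta$, and let $Y_\theta$ consist of all vectors supported on $V_\theta$. Suppose that a nonzero combination of the rows $c_e$, $e\neq\theta$, lies in $Y_\theta$. Subtracting a suitable multiple of $c_\theta$ gives a nontrivial combination with at most $r-1$ nonzero entries, which is impossible. So \eqref{eq:align} holds, and Lemma~\ref{lem:align} gives $\CF\geq r/N$.

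\subsection{Achievability for Theorem~\ref{thm:graph}}
We use random signed sums, as in \cite{RTY,ge,SK}. A \emph{pattern} for $\theta$ is a family of sets $F_v\subseteq E_v$ in which $\theta$ appears at exactly one of its ends, and every other edge appears at both ends or at neither. Server $v$ is \emph{active} if $F_v\neq\emptyset$.

\begin{lemma}\label{lem:pattern}
For each $v$, let $\mu_v$ be a measure on the nonempty subsets of $E_v$, with total mass $d_v\leq1$. Suppose that each $\theta$ has a random pattern with $\Pr(F_v=T)\leq\mu_v(T)$ for all $v$ and all $T\neq\emptyset$, and that all masses and probabilities are rational. Then $\CP\geq1/\sum_vd_v$. If every pattern has at least two active servers, then also $\CF\geq1/\sum_vd_v$.
\end{lemma}
\begin{Proof}
Put $T_v=F_v$ when $v$ is active. Otherwise, draw a dummy set $T_v$, possibly empty, so that overall $\Pr(T_v=T)=\mu_v(T)$ for every $T\neq\emptyset$. This is possible because $d_v\leq1$.

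By rationality, there is an $L$ such that, for each $\theta$, the joint law of $(F_v,T_v)_v$ is that of a uniform entry in a list of $L$ outcomes. The user orders this list uniformly at random and uses its $j$th entry in round $j$. If $T_v\neq\emptyset$, server $v$ returns $\sum_{e\in T_v}\pm W_e(j)$, with fixed opposite signs at the two ends of each edge.

Each server sees a random ordering of a multiset that does not depend on $\theta$, and returns $d_vL$ symbols. The active answers of round $j$ sum to $\pm W_\theta(j)$. This proves the PIR bound. For SPIR, let $Z$ consist of the vectors whose active entries sum to zero in every round. Conditions 1) and 2) of Lemma~\ref{lem:mask} hold by the definition of a pattern. Condition 3) holds when every round has two active servers.
\end{Proof}

Let $G$ be $(\nu,\ell)$-separated. Each designated cycle is a \emph{block}, and each remaining vertex is a block by itself. An edge that is not on a designated cycle is a \emph{link}. Every link joins two distinct blocks, since a chord would lie on a cycle of weight at most $1$. Put $\sigma=1/(8\ell^2\Delta)$.

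\paragraph{Query distributions}
A \emph{configuration} of a block $B$ is a set of its own edges and of links incident with it. We define a measure $\lambda_B$ on configurations. If $B$ is a single vertex, the set of all its links has mass $\frac12$.

If $B$ is a cycle of length $n$ with $b$ links, put $\gamma=1/(2n)$ and $s=\lfloor(n-1)/2\rfloor$. Note that $b\sigma\leq\gamma/4$. Let $\lambda_B$ be the sum of three parts:
\begin{itemize}
\item[(i)] the whole cycle with no link, with mass $\gamma/4$;
\item[(ii)] the whole cycle with exactly one link, with mass $\sigma$ for each link;
\item[(iii)] each of the $n$ subpaths with $s$ edges, with mass $\gamma$, and the whole cycle, with mass $\frac12-s\gamma-\frac\gamma4-b\sigma>0$. Each link at a vertex of the chosen subpath or cycle is added independently with probability $\alpha$.
\end{itemize}
In part (iii), a given vertex is included with mass $\kappa=\frac12+\frac{3\gamma}4-b\sigma$, and $\frac{1+\gamma}2\leq\kappa\leq1$. We set
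\begin{align}
\alpha=\frac{1/2-\sigma}{\kappa}\leq\frac1{1+\gamma}\leq\exp\Big(-\frac1{3n}\Big).
\end{align}
In every block, the configurations that contain a given link then have mass exactly $\frac12$.

For $v\in B$ and $T\neq\emptyset$, let $\mu_v(T)$ be the mass of the configurations whose intersection with $E_v$ is $T$. A cycle vertex has exactly one given cycle edge with mass $\gamma$, and both cycle edges with mass $\frac12-\gamma$. So $d_v=\frac12+\gamma$ on a cycle, $d_v=\frac12$ elsewhere, and
\begin{align}\label{eq:total}
\sum_vd_v=\frac{N+\nu}2.
\end{align}

For distinct links $e,f$ at $B$, let $w_B(e,f)\leq1$ be the weight of a shortest path in $B$ between their ends. We claim that
\begin{align}\label{eq:decay}
\lambda_B(e\text{ and }f\text{ both appear})\leq\tfrac12\exp(-w_B(e,f)/3).
\end{align}
This is immediate for a single vertex. On a cycle, let the two ends be at distance $t\leq n/2$, so that $w_B(e,f)=(t+1)/n$. At least $t$ of the subpaths contain the first end but not the second. Only part (iii) contributes, so the mass is at most
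\begin{align}
\alpha^2(\kappa-t\gamma)\leq\frac\alpha2(1-t\gamma)\leq\frac12\exp\Big(-\frac{t+1}{3n}\Big).
\end{align}

\paragraph{A tree of blocks}
Fix $\theta$, and put $z_0=3\ln(4\ell^2\Delta)$. If $\theta$ is a link, start with its two end blocks, joined by $\theta$. Each has \emph{entry link} $\theta$ and \emph{depth} $0$. If $\theta$ is on a designated cycle, take that cycle as the root. Each of its links is then the entry link of a child of depth $0$.

A block other than the root is \emph{terminal} if it is a cycle of depth at least $z_0$. Otherwise, if it is a block $B$ with entry link $e$ and depth $z$, each link $f\neq e$ at $B$ is the entry link of a child of depth $z+w_B(e,f)$. Depth increases only across non-terminal cycles, so all depths are less than $z_0+1$.

We claim that no block is reached twice. Add children one at a time, and consider the first link that leads from a block $B$ to a block $B'$ already present. This link closes a cycle of blocks. Joining consecutive links by shortest paths inside the blocks gives a cycle of $G$ that is not designated.

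The common ancestor of $B$ and $B'$ on this cycle, if there is one, contributes weight at most $1$. The branch down to and including $B$ contributes less than $z_0+1$, because $B$ is not terminal. The branch down to and including $B'$ contributes less than $z_0+2$. The total is less than $2z_0+4<6\ln(8\ell^2\Delta)$, contradicting Definition~\ref{def:sep}.

\paragraph{Pattern generation}
If $\theta$ is a link, the user \emph{enters} one of its two end blocks, chosen uniformly.

If $\theta$ is on a designated cycle of length $n$, the user chooses an end $h$ of $\theta$ and a number $t\in\{0,\ldots,n-1\}$, uniformly and independently. The pattern contains $\theta$ at $h$, together with the first $t$ cycle edges from $h$ in the direction away from $\theta$. Each vertex of the cycle then has exactly one given cycle edge with probability $\gamma$, and both with probability $(n-1)\gamma=\frac12-\gamma$. Each active vertex $v$ draws its links from the conditional law of $\mu_v$ given its cycle edges. Thus $\Pr(F_v=T)=\mu_v(T)$ on the root. The user enters each child whose entry link was drawn, which happens with probability $\frac12$.

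An entered block $B$ with entry link $e$ is treated as follows. If it is terminal, it takes the configuration in (ii) that contains $e$. Otherwise, it draws a configuration from $2\lambda_B$ restricted to those that contain $e$, and the user enters the children whose entry links appear in it. Each $v\in B$ takes as $F_v$ its edges in the configuration. All remaining servers are inactive. Since no block is reached twice, this is a pattern for $\theta$.

By \eqref{eq:decay}, a block of depth $z$ is entered with probability at most $\frac12\exp(-z/3)$. This is always at most $\frac12$, and it is at most $\sigma$ for a terminal block. Hence the law of the configuration of each block other than the root is dominated by parts (ii) and (iii) of $\lambda_B$. Lemma~\ref{lem:pattern} and \eqref{eq:total} give $\CP\geq2/(N+\nu)$.

\paragraph{Database privacy}
Let $\nu\geq4\ell$. A pattern can have a single active server in only two ways. If $\theta$ is a link, the entered end must be a leaf of $G$, which has probability at most $\frac12$. If $\theta$ is on a designated cycle, we must have $t=0$, which has probability at most $\frac13$.

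When there is a single active server, the user chooses uniformly a designated cycle that does not contain $\theta$, and adds it to the pattern with no links. The result is still a pattern. A given cycle is added with probability at most
\begin{align}
\max\Big\{\frac1{2\nu},\frac1{3(\nu-1)}\Big\}\leq\frac1{8\ell}\leq\frac\gamma4,
\end{align}
which fits within its unused part (i). Now every pattern has at least two active servers, and Lemma~\ref{lem:pattern} gives $\CF\geq2/(N+\nu)$.

\section{Upper Bounds on the Capacities}\label{sec:conv}
The arguments in this section follow \cite{BU19,SGT,MU2}, and are included for completeness. They do not use \eqref{eq:dp}, so they bound both capacities. For $e\in E_v$, define
\begin{align}
h(v,e)&=H(A_v^{[\theta]}|W_{\overline e},\cR,\cq)\notag\\
&=H(A_v^{[\theta]}|W_{E_v\setminus\{e\}},\cR,Q_v^{[\theta]}).
\end{align}
The equality holds because the answer is a function of $(Q_v^{[\theta]},W_{E_v},\cR)$, and $W_e$ is independent of the conditioning variables. By \eqref{eq:up}, neither $h(v,e)$ nor $H(A_v^{[\theta]})$ depends on $\theta$.

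Take $\theta=e$. Given $(W_{\overline e},\cR,\cq)$, the answers of the servers outside $V_e$ are fixed. By \eqref{eq:rel}, the answers from $V_e$ then determine $W_e$. Hence
\begin{align}\label{eq:edge}
\sum_{v\in V_e}h(v,e)\geq L.
\end{align}

\subsection{Converse for Theorems~\ref{thm:zoned} and~\ref{thm:light}}
Sum \eqref{eq:edge} over all $e$, and use $h(v,e)\leq H(A_v^{[\theta]})$. Each server appears $M$ times, so $M\sum_vH(A_v^{[\theta]})\geq KL$. The rate is at most $M/K=r/N$, which completes both proofs.

\subsection{Converse for Theorem~\ref{thm:graph}}
\begin{lemma}\label{lem:cycle}
If $J$ is a path or cycle in $G$ with $j\geq1$ edges, then $\sum_{v\in J}H(A_v^{[\theta]})\geq(j+1)L/2$.
\end{lemma}
\begin{Proof}
Choose $\theta$ on $J$ so that the other edges of $J$ form a path $v_1,f_1,v_2,\ldots,f_{j-1},v_j$. Let $X$ consist of $\cq$, $\cR$ and the messages that are not edges of $J$. The answers of the servers outside $J$ are functions of $X$. By \eqref{eq:rel},
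\begin{align}
H(A_J^{[\theta]}|X)=L+H(A_J^{[\theta]}|W_\theta,X).
\end{align}
Expand the last term by the chain rule in the order $v_1,v_2,\ldots$. The servers before $v_t$ do not store $W_{f_t}$, so the $t$th term is at least $h(v_t,f_t)$, for $t\leq j-1$. The order $v_j,v_{j-1},\ldots$ gives the lower bound $\sum_th(v_{t+1},f_t)$ in the same way. By \eqref{eq:edge}, the average of these two bounds is at least $(j-1)L/2$.
\end{Proof}

A designated cycle on $n$ vertices thus sends at least $(n+1)L/2$ symbols, and a path on $n\geq2$ vertices sends at least $nL/2$. Summing over the partition in Definition~\ref{def:sep} gives $\sum_vH(A_v^{[\theta]})\geq(N+\nu)L/2$, and Theorem~\ref{thm:graph} follows.

\end{document}
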